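# The Exact Gain from a Second Modality in Contrastive Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contrastive pre-training on paired modalities often transfers better than pre-training on augmented copies of one modality. Huang et al. (2024) studied this gap for ReLU encoders in a signal-noise model, assuming that $n\cdot\mathrm{SNR}^2$ is of constant order and that the second signal is at least $2.66$ times stronger than the first. We replace this sufficient condition by a characterization. For polynomially small initialization, we determine up to a constant factor how much gradient descent amplifies the signal. This gives a necessary and sufficient condition, with no logarithmic gap, for the downstream error to vanish. The condition covers both learning schemes and every test signal, and it involves the second modality only through the product of the two SNRs. Below an explicit saturation point, the constant $2.66$ can be replaced by any constant greater than $1$, and this is optimal: a weaker second modality is harmful.

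## 1 Introduction

Image-text models such as CLIP [1] learn representations that transfer well to new distributions. Single-modal methods such as SimCLR [2] use almost the same loss, but pair an input with its own augmentation. It is natural to ask how much of the difference is due to the second modality.

Huang, Han, Chen, Cao, Xu and Suzuki [3] introduced a model in which the two schemes can be compared directly. Their main theorems state that both schemes fit the training data and that only the multi-modal one generalizes. They assume $n\cdot\mathrm{SNR}^2=\Theta(1)$ and a ratio $C_\mu\ge2.66$ between the signal strengths. Their two proofs together use $1.7\le n\cdot\mathrm{SNR}^2\le1.8$. This leaves open where the transition lies, how large the advantage is, and which test signals exhibit it.

We answer these questions for the same data, encoders, losses and algorithm.

- **The exact gain.** Training multiplies the signal component of the weights by $\Theta(G)$, where $G$ is an explicit function of one signal parameter $\lambda$. This parameter is $n\cdot\mathrm{SNR}^2$ for one modality and $n\cdot\mathrm{SNR}\cdot\widetilde{\mathrm{SNR}}$ for two. We cover all $0<\lambda\le n$, with no condition on $C_\mu$.
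- **Matching downstream bounds.** For every test signal, the error of the best linear head tends to zero if and only if an explicit effective SNR diverges. We also bound the training loss at the last iterate.
- **Sharp thresholds.** We determine exactly when a second modality helps and when it hurts. We also show that the condition on the test signal in [3] needs correction, and we give the correct one.

## 2 Related Work

**Feature learning in single-modal contrastive learning.** Wen and Li [4] analyzed ReLU encoders on sparse-coding data, and Liao et al. [5] studied imbalanced features. Zhang and Cao [6] bounded the label complexity of SimCLR followed by fine-tuning. The view of early training as a race between exponentially growing modes is familiar from linear models [7].

**Theory of multi-modal contrastive learning.** Nakada et al. [8] and Ren and Li [9] treat linear encoders. Kamai et al. [10] derive a population phase diagram for linear alignment and prediction, in which correlated nuisance features make pairing harmful. In our setting the two noises are independent, and failure comes from memorizing a finite sample.

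The closest work is [3]. From it we take the model, the division into two stages, and the observation that the two signal coefficients grow jointly at a rate proportional to $\|\mu\|\|\tilde\mu\|$. Our main new ingredient is a two-sided description of noise memorization that includes the effect of negative pairs.

**Benign overfitting.** The signal-noise decomposition is due to Cao et al. [11]. Three further ideas are adapted from that line of work, particularly Kou et al. [12]: comparing loss derivatives across samples, using Gaussian concentration for upper bounds on the test error, and reflecting the test noise for lower bounds.

## 3 Problem Setting

**Notation.** Let $\sigma(z)=\max\{z,0\}$ with $\sigma'(0)=0$, let $\Phi$ be the standard normal distribution function, and let $\ell=\log n$. We write $\operatorname{avg}_r$ for $\frac1m\sum_{r=1}^m$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the constant $K$ of Assumption 4.1, unless a subscript indicates otherwise. Throughout, $n$ is sufficiently large.

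**Data Model.** The labels $y_1,\dots,y_n$ are independent uniform signs. The two modalities are
$$x_i=[y_i\mu,\ \xi_i],\qquad \tilde x_i=[y_i\tilde\mu,\ \tilde\xi_i],$$
where $\mu,\tilde\mu\in\mathbb R^d$ are fixed and $\xi_i,\tilde\xi_i\sim\mathcal N(0,\sigma_\xi^2I)$ are independent. Set
$$\mathrm{SNR}=\frac{\|\mu\|}{\sigma_\xi\sqrt d},\quad \widetilde{\mathrm{SNR}}=\frac{\|\tilde\mu\|}{\sigma_\xi\sqrt d},\quad C_\mu=\frac{\|\tilde\mu\|}{\|\mu\|},\quad \mathbf e=\frac{\mu}{\|\mu\|},\quad \tilde{\mathbf e}=\frac{\tilde\mu}{\|\tilde\mu\|}.$$
The negatives of sample $i$ are $\mathcal J_i=\{j:y_j\ne y_i\}$. This corresponds to the choice of about $n/2$ opposite-label negatives in the proofs of [3].

### 3.1 Single-modal Contrastive Learning

The encoder has a weight matrix $W$ with rows $w_1,\dots,w_m$, initialized independently from $\mathcal N(0,\sigma_0^2I)$. Its output $\mathbf h(x)$ has coordinates $\sigma(\langle w_r,x^{(1)}\rangle)+\sigma(\langle w_r,x^{(2)}\rangle)$. With $\mathrm{sg}$ denoting stop-gradient, define
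$$\mathrm{Sim}_{W,W'}(x,x')=\operatorname{avg}_r\sum_{p=1}^2\sigma(\langle w_r,x^{(p)}\rangle)\,\mathrm{sg}\big(\sigma(\langle w'_r,x'^{(p)}\rangle)\big).$$
The positive partner of $x_i$ is $\hat x_i=[y_i\mu,\xi_i+\epsilon_i]$, with independent $\epsilon_i\sim\mathcal N(0,\sigma_\epsilon^2I)$. Put $F_i=\mathrm{Sim}_{W,W}(x_i,\hat x_i)/\tau$ and $F_{ij}=\mathrm{Sim}_{W,W}(x_i,x_j)/\tau$. We run gradient descent with step $\eta$ on
$$L=\frac1n\sum_{i=1}^n\log\Big(1+\sum_{j\in\mathcal J_i}e^{F_{ij}-F_i}\Big).\tag{1}$$

### 3.2 Multi-modal Contrastive Learning

A second encoder $\tilde W$ is initialized independently in the same way. Now $F_i=\mathrm{Sim}_{W,\tilde W}(x_i,\tilde x_i)/\tau$ and $F_{ij}=\mathrm{Sim}_{W,\tilde W}(x_i,\tilde x_j)/\tau$. The loss is (1) plus the same expression with the modalities exchanged. Both encoders are updated simultaneously.

### 3.3 Downstream Task Evaluation

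Fix any deterministic $\nu\ne0$. A test input is $x=[y\nu,\zeta]$, with a uniform sign $y$ and independent $\zeta\sim\mathcal N(0,\sigma_\xi^2I)$. The error of the best linear head is
$$\mathrm{Err}(W,\nu)=\inf_{\mathbf c\in\mathbb R^m,\ c_{\rm b}\in\mathbb R}\ \mathbb P\big(y(\langle\mathbf c,\mathbf h(x)\rangle+c_{\rm b})\le0\big).$$
Ties count as errors, which excludes the zero head. A single untrained neuron already achieves error $1/4$ (Lemma B.3), so $1/4$ is the level of failure in this model.

## 4 Main Results

Define the effective initialization scale, step size and signal parameters by
$$\omega=\sigma_0\sigma_\xi\sqrt{d/\tau},\qquad \kappa=\frac{\eta\sigma_\xi^2d}{nm\tau},\qquad \lambda_{\rm s}=n\,\mathrm{SNR}^2,\qquad \lambda_{\rm m}=n\,\mathrm{SNR}\,\widetilde{\mathrm{SNR}}=C_\mu\lambda_{\rm s}.$$

**Assumption 4.1.** Let $K\ge1$ be any constant and let $D=D(K)$ be sufficiently large. Assume:

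1. $d\ge\ell^D\,n\max\{n,m\}\,\omega^{-2}$.
2. $n^{-K}\le\kappa\le1/(2+2\lambda)$.
3. $n^{-K}\le\omega\le n^{-1/K}$.
4. $\ell^D\le m\le n^K$.
5. $\sigma_\epsilon\le\sigma_\xi\ell^{-D}$.
6. $0<\lambda\le n$.

For constant $\tau$ and $m\le n$, item 1 is the condition $d\ge\widetilde\Omega(n\sigma_0^{-1}\sigma_\xi^{-1})$ of [3]. Items 2, 4 and 5 correspond to its conditions on step size, width and augmentation, restricted to polynomial ranges. Item 3 is stronger than the condition $\omega\le\widetilde O(1)$ stated there, although the last estimate in its multi-modal first-stage proof already requires $\omega=\widetilde O(n^{-3/2})$. Item 6 replaces both $n\cdot\mathrm{SNR}^2=\Theta(1)$ and $C_\mu\ge2.66$.

Define
$$Q_\xi=\frac{\ell\sqrt{\log\ell}}{\omega},\qquad Q_\mu=\frac1\omega\sqrt{\frac{n\ell}{\lambda}},\qquad \beta=\frac{\log(1+\kappa\lambda/2)}{\log(1+\kappa)}.$$
For small steps, $\beta\approx\lambda/2$. The *gain* and the *effective test SNR* are
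$$G(\lambda)=\min\{Q_\xi^{\beta},\,Q_\mu\},\qquad R(\lambda,\nu)=\frac{\sqrt m\,\big(G(\lambda)\,|\langle\nu,\mathbf e\rangle|+\|\nu\|\big)}{\sigma_\xi\sqrt d}.$$

**Theorem 4.2 (Single-Modal Contrastive Learning).** Suppose Assumption 4.1 holds with $\lambda=\lambda_{\rm s}$. There are constants $c,C>0$, depending only on $K$, such that with probability at least $1-n^{-K}$ the following hold for all $t$ with $\frac{C\ell}{\kappa(1+\lambda)}\le t\le\frac{n^K}{\kappa}$.

1. The training loss satisfies $L(t)\le\ell^C/(\kappa(1+\lambda)t)$.
2. The learned signal satisfies $\big(\operatorname{avg}_r\langle w_r^{(t)},\mathbf e\rangle^2\big)^{1/2}\asymp\sigma_0G(\lambda)$.
3. With $R=R(\lambda,\nu)$,
$$\tfrac12\Phi(-CR)\ \le\ \mathrm{Err}(W^{(t)},\nu)\ \le\ \min\{\tfrac14,\ e^{-cR^2}\}.$$
The bound $e^{-cR^2}$ is achieved by a head without bias.

**Theorem 4.3 (Multi-Modal Contrastive Learning).** Suppose Assumption 4.1 holds with $\lambda=\lambda_{\rm m}$. Then multi-modal training satisfies all the conclusions of Theorem 4.2 with $\lambda=\lambda_{\rm m}$.

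In either scheme, therefore,
$$\mathrm{Err}\to0\iff R\to\infty,\qquad\text{and}\qquad R\to0\implies\mathrm{Err}\to\tfrac14 .$$
The loss falls below $\epsilon$ after $\widetilde O(1/(\kappa\epsilon))$ steps and stays there until the end of the horizon. This is the iteration count of [3], whose argument bounds the loss at some iterate.

Say that one scheme *wins* on a sequence of test signals if its error tends to $0$ while the error of the other tends to $1/4$. Both corollaries are under the hypotheses of the theorems.

**Corollary 4.4 (When a second modality helps).** Let $a,\lambda_{\rm s},C_\mu>0$ be constants, and let $\omega=n^{-a}$ and $\kappa\le1/\ell$.

- Multi-modal learning wins on some test signal if and only if $C_\mu>1$ and $\lambda_{\rm s}<2+1/a$.
- Single-modal learning wins on some test signal if and only if $C_\mu<1$ and $\lambda_{\rm m}<2+1/a$.

**Corollary 4.5 (In-distribution threshold).** Let $\nu=\mu$, $\omega=n^{-a}$, $\kappa\le1/\ell$ and $m\cdot\mathrm{SNR}^2\asymp n^{-s}$, where $0<s<2a+1$ are constants. For either scheme with bounded $\lambda$, the error tends to $0$ if $\lambda\ge s/a$. It tends to $1/4$ if $\limsup\lambda<s/a$.

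For example, take $m=n$, $\omega=\mathrm{SNR}=1/n$ and $\widetilde{\mathrm{SNR}}=1$. Multi-modal learning then wins on $\nu=\mu$, although $n\cdot\mathrm{SNR}^2\to0$.

**Remark 4.6 (The test signal in [3]).** The only condition on $\nu$ in [3] is $\langle\nu,\mu\rangle=O(\|\mu\|^2d^{-1/2})$. It does not imply vanishing multi-modal error. Indeed, for $\nu=\mu/\sqrt d$, Lemma B.3 gives $\mathrm{Err}\ge\frac12\Phi(-\mathrm{SNR})=\frac14-o(1)$ for every $W$. Under Assumption 4.1, the separation described in [3] holds exactly when $R(\lambda_{\rm m},\nu)\to\infty$ and $R(\lambda_{\rm s},\nu)=O(1)$.

## 5 Proof Roadmap

### 5.1 A Common Iteration for Both Schemes

From now on, divide all weights by $\sigma_0$ and all training inputs by $\sigma_\xi\sqrt d$. Put
$$a_r=\langle w_r,\mathbf e\rangle,\quad \tilde a_r=\langle\tilde w_r,\tilde{\mathbf e}\rangle,\quad u_{ri}=\langle w_r,\xi_i\rangle,\quad \tilde u_{ri}=\langle\tilde w_r,\tilde\xi_i\rangle .$$
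In the multi-modal scheme let $\hat u_{ri}=\tilde u_{ri}$. In the single-modal scheme let $\hat u_{ri}=\langle w_r,\xi_i+\epsilon_i\rangle$, and let every quantity with a tilde equal the one without. A superscript $+$ denotes the next iterate.

The logits split as $F_i=S_{y_i}+H_i$ and $F_{ij}=S^-_{y_i}+H_{ij}$, where
$$S_y=\frac{\lambda\omega^2}{n}\operatorname{avg}_r\sigma(ya_r)\sigma(y\tilde a_r),\qquad S_y^-=\frac{\lambda\omega^2}{n}\operatorname{avg}_r\sigma(ya_r)\sigma(-y\tilde a_r),$$
$$H_i=\omega^2\operatorname{avg}_r\sigma(u_{ri})\sigma(\hat u_{ri}),\qquad H_{ij}=\omega^2\operatorname{avg}_r\sigma(u_{ri})\sigma(\tilde u_{rj}).$$
All four are nonnegative. Define
$$p_i=\frac{\sum_{j\in\mathcal J_i}e^{F_{ij}}}{e^{F_i}+\sum_{j\in\mathcal J_i}e^{F_{ij}}},\qquad q_{ij}=\frac{e^{H_{ij}}}{\sum_{j'\in\mathcal J_i}e^{H_{ij'}}},\qquad P_r=\frac1n\sum_ip_i\mathbf 1\{y_ia_r>0\}.$$
The quantities $\tilde p_i,\tilde q_{ij},\tilde P_r$ are defined in the same way from $F_{ji},H_{ji},\tilde a_r$.

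**Lemma 5.1.** We have $w_r^{(t)}=w_r^{(0)}+\gamma_r\mathbf e+\sum_i\rho_{ri}\xi_i$, where the coefficients start at zero and
$$\gamma_r^+=\gamma_r+\kappa\lambda P_r\tilde a_r,\tag{2}$$
$$\rho_{ri}^+=\rho_{ri}+\kappa p_i\mathbf 1\{u_{ri}>0\}\Big(\sigma(\hat u_{ri})-\sum_{j\in\mathcal J_i}q_{ij}\sigma(\tilde u_{rj})\Big).\tag{3}$$
The second encoder satisfies the same equations with the modalities exchanged.

*Proof.* Differentiate (1), respecting the stop-gradient. The noise patch gives (3). The signal patch of sample $i$ contributes
$$\kappa p_i\mathbf 1\{y_ia_r>0\}\,\frac\lambda n\big(\sigma(y_i\tilde a_r)-\sigma(-y_i\tilde a_r)\big)y_i\mathbf e .$$
The identity $\sigma(z)-\sigma(-z)=z$ gives (2). ∎

### 5.2 The Two Stages

**First Stage: Exponential growth.** While $F_i\le\ell/2$, all $p_i$ are close to $1$. The signal then grows like $(1+\kappa\lambda/2)^t$, and the noise grows at most like $(1+\kappa)^t$.

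Negative pairs switch off most noise activations, so this upper bound does not give the right order. We track them by a two-dimensional recursion (Lemmas B.1 and C.2). When $\kappa t\asymp\ell$, the mean square of the activations is smaller than $(1+\kappa)^{2t}$ by a factor of order $\ell\log\ell$. Consequently, noise logits reach order $\ell$ after growth by $Q_\xi$, and signal logits do so after growth by $Q_\mu$. The earlier of these two events determines $G$.

**Second Stage: Bounded further growth.** Noise embeddings of different samples are by now nearly orthogonal, unless they are negligible. We deduce that the loss derivatives of every sample have a bounded sum over the remaining time (Lemma C.5). The signal therefore changes by only a constant factor while the loss converges.

## 6 Conclusions

In the model of [3], replacing an augmentation by a second modality has the effect of replacing $\mathrm{SNR}^2$ by $\mathrm{SNR}\cdot\widetilde{\mathrm{SNR}}$ in one explicit gain formula. This formula decides downstream success for every test signal. It shows that any constant-factor advantage in quality helps until the gain saturates, and that a poorer partner can make the representation worse.

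# Appendix

## A Limitations

The results concern polynomially small initialization and polynomial training time. They do not cover $\omega=n^{-o(1)}$. We use all opposite-label samples as negatives. We evaluate the best linear head and do not study the cost of learning it.

## B Preliminary Lemmas

Besides Gaussian tail bounds and Bernstein's inequality, we use three standard facts.

- **Singular values** [14, Corollary 5.35]. For $p\le q$, all singular values of a $p\times q$ standard Gaussian matrix lie within $\sqrt p+s$ of $\sqrt q$, with probability at least $1-2e^{-s^2/2}$.
- **Gaussian concentration** [13]. If $f$ is $M$-Lipschitz and $z$ is standard Gaussian, then $\mathbb P(f(z)-\mathbb Ef(z)\le-s)\le e^{-s^2/(2M^2)}$.
- **Harris's inequality** [13]. Two square-integrable, coordinatewise nondecreasing functions of independent real random variables have nonnegative covariance.

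### B.1 The population recursion

Let $g,\tilde g$ be standard normal variables, independent in the multi-modal case and equal in the single-modal case. Then $\bar g=(g+\tilde g)/2\sim\mathcal N(0,\varsigma^2)$, with $\varsigma^2\in\{\frac12,1\}$, is independent of $\Delta=|g-\tilde g|/2$.

Put $b=\kappa/(1+\kappa)\le1/3$ and $s_t=2+bt$. Define functions of $(g,\tilde g)$ by
$$\Psi_0=\sigma(g),\qquad \Psi_{t+1}=\mathbf 1\{g>0\}\,\sigma\big((1-b)\Psi_t+b\tilde\Psi_t-bv_t\big),\tag{4}$$
and symmetrically for $\tilde\Psi_t$, where $v_t=\mathbb E\Psi_t=\mathbb E\tilde\Psi_t$. Let $\theta_t=b\sum_{s<t}v_s$ and $N_t=\mathbb E\Psi_t^2$. By induction, $0\le\Psi_t\le\max\{|g|,|\tilde g|\}$.

**Lemma B.1.** For all $t\ge0$, with absolute implied constants:

1. $v_{t+1}\ge(1-b)v_t$.
2. $|\Psi_t-\tilde\Psi_t|\le2(1-b)^t\Delta$ and $\max\{\Psi_t,\tilde\Psi_t\}\le\sigma(\bar g-\theta_t)+2(1-b)^t\Delta$.
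3. $\mathbb P(\bar g>\theta_t)\asymp1/s_t$, $\ v_t\asymp1/(s_t\sqrt{\log s_t})$, and $N_t\asymp1/(s_t\log s_t)$.

*Proof.* (1) By induction, both functions are nondecreasing in $(g,\tilde g)$. Moreover,
$$\Psi_{t+1}\ge(1-b)\Psi_t+b\mathbf 1\{\Psi_t>0\}(\tilde\Psi_t-v_t).$$
Take expectations and apply Harris's inequality.

(2) If $g,\tilde g>0$, the difference contracts by a factor $1-2b$ at each step. If exactly one is positive, its coordinate contracts by $1-b$ and the other stays zero. If neither is, both coordinates vanish. This proves the first claim.

For the second claim it suffices to show $\min\{\Psi_t,\tilde\Psi_t\}\le\sigma(\bar g-\theta_t)$, and we may assume $g,\tilde g>0$. While both coordinates are positive, their average is $\bar g-\theta_t$. If one first vanishes at time $s+1$, then (4) and $b\le1/2$ imply that both are at most $v_s$ at time $s$. Whenever both are at most $v_s$, each contracts by $1-b$, so by part 1 both are at most $v_{s+1}$ at the next step. Hence the vanished coordinate stays zero.

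(3) Let $c_1=v_0/2$. By part 1, $\theta_s+c_1(1-2b)^s$ is nondecreasing in $s$. Suppose $\Delta\le c_1$ and $\bar g>\theta_t+c_1(1-2b)^t$. Then the numbers $\bar g-\theta_s\pm(1-2b)^s\Delta$ are positive for all $s\le t$, so they are the two coordinates of (4). Together with part 2, this gives
$$\mathbf 1\{\Delta\le c_1\}\sigma(\bar g-\theta_t)-c_1(1-b)^t\le\Psi_t\le\sigma(\bar g-\theta_t)+2(1-b)^t\Delta.\tag{5}$$

For $j=0,1,2$ and $\theta\ge0$, let
$$\psi_j(\theta)=\mathbb E[(\bar g-\theta)^j\mathbf 1\{\bar g>\theta\}]\asymp(1+\theta)^{-j-1}e^{-\theta^2/(2\varsigma^2)}.$$
By (5), $v_s\lesssim1/s_t+(1-b)^s$ whenever $\theta_s\ge\sqrt{2\log s_t}$. Summing gives $\theta_t\le\sqrt{2\log s_t}+O(1)$. Hence $\psi_j(\theta_t)^{1/j}\gtrsim s_t^{-O(1)}\gtrsim(1-b)^t$ for $j=1,2$. Also $\|\Psi_t\|_{L^j}\ge v_t\ge2c_1(1-b)^t$. Taking $L^1$ and $L^2$ norms in (5) now gives
$$v_t\asymp\psi_1(\theta_t),\qquad N_t\asymp\psi_2(\theta_t).$$

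The function $J(\theta)=(1+\theta)e^{\theta^2/(2\varsigma^2)}$ satisfies $J'\asymp1/\psi_1$. Since $\theta_{t+1}-\theta_t=bv_t\lesssim1/(1+\theta_t)$, its derivative varies by a bounded factor over one step. So $J(\theta_{t+1})-J(\theta_t)\asymp b$, and $J(\theta_t)\asymp s_t$. It follows that $1+\theta_t\asymp\sqrt{\log s_t}$ and $\psi_j(\theta_t)\asymp s_t^{-1}(\log s_t)^{-j/2}$. ∎

Choose an absolute constant $c_2>0$ so that $\underline v_t:=c_2s_t^{-2}\le\min_{s\le t}v_s$. For $bt\ge2$, put $t^-=t-\lceil1/b\rceil$ and
$$\mathcal E_t=\{\bar g>\theta_{t^-}\}\cup\{8(1-b)^{t^-}\Delta>\underline v_t\}.$$
For $bt<2$, let $\mathcal E_t$ be the whole space. Lemma B.1 and Markov's inequality give $\mathbb P(\mathcal E_t)\lesssim1/s_t$.

### B.2 Time scales and initialization

We use four constants $k,D,c_0,B$, fixed in this order. The implied constants used to choose one of them do not depend on it or on later ones. Here $c_0\in(0,1)$ is small and the others are large. Set $\delta=\ell^{-D/4}$.

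Let $T_1,T_\xi,T_\mu$ be the largest integers satisfying
$$(1+\kappa)^{T_1}\le\delta/\omega,\qquad (1+\kappa)^{T_\xi}\le c_0Q_\xi,\qquad (1+\kappa\lambda/2)^{T_\mu}\le c_0Q_\mu .$$
Put $T_2=\min\{T_\xi,T_\mu\}$. If $\lambda\le2$, then $Q_\mu\ge Q_\xi$ and so $T_2=T_\xi$. Taking logarithms, separately for $\lambda\le2$ and $\lambda>2$, gives
$$\kappa T_1\asymp\ell,\qquad 0\le\kappa(T_\xi-T_1)\lesssim_D\log\ell,\qquad \kappa(1+\lambda)T_2\lesssim\ell.\tag{6}$$
In particular, $T_1\le T_2$ implies $\lambda\lesssim1$. Furthermore,
$$G\lesssim_{c_0}(1+\kappa\lambda/2)^{T_2}\le G,\qquad 1\le G\le\sqrt n\,\ell/\omega.\tag{7}$$
The first inequality is immediate if $T_2=T_\mu$. If $T_2=T_\xi$, it follows from $\beta\asymp\lambda\lesssim1$. For the last inequality, use $G\le Q_\xi$ when $\lambda\le2$ and $G\le Q_\mu$ otherwise.

Let $\Xi=[\xi_1,\dots,\xi_n]$, and let $o_i$ be the columns of $\Xi(\Xi^\top\Xi)^{-1/2}$. Set $g_{ri}=\langle w_r^{(0)},o_i\rangle$, and define $\tilde g_{ri}$ likewise. Given the data, the pairs $(g_{ri},\tilde g_{ri})$ are independent copies of $(g,\tilde g)$. Write $\Psi_t^{ri}=\Psi_t(g_{ri},\tilde g_{ri})$. Call $(r,i)$ *regular* if $|g_{ri}|,|\tilde g_{ri}|>\delta$.

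Finally, let $\nu_\perp=\nu-\langle\nu,\mathbf e\rangle\mathbf e$ and
$$\mathcal U_y=\{r:\ ya_r(0)\ge1,\ \ y\tilde a_r(0)\ge1,\ \ y\langle w_r^{(0)},\nu_\perp\rangle\ge\|\nu_\perp\|\}.$$

**Lemma B.2.** With probability at least $1-n^{-K}$, the following statements and their second-modality counterparts hold.

1. Each class has size $n/2+O(\sqrt{n\ell})$. Also $\|\Xi\|\le2$, and all singular values of $W^{(0)}$ are $(1+o(1))\sqrt d$.
2. The quantities $\langle\xi_i,\xi_j\rangle-\mathbf 1\{i=j\}$, $\langle\xi_i,\mathbf e\rangle$, $\langle\epsilon_i,\mathbf e\rangle$ and $\langle\epsilon_i,\xi_j\rangle$ are $O(\sqrt{\ell/d})$. Also $|\langle\xi_i,\nu_\perp\rangle|\lesssim\|\nu_\perp\|\sqrt{\ell/d}$.
3. $|g_{ri}|,|a_r(0)|\lesssim\sqrt\ell$, $\ |u_{ri}(0)-g_{ri}|\lesssim\sqrt{n\ell/d}$, and $|\langle w_r^{(0)},\epsilon_i\rangle|\lesssim\ell^{1/2-D}$.
4. $|\mathcal U_y|\gtrsim m$, $\ \operatorname{avg}_ra_r(0)^2\le2$, and $\operatorname{avg}_r\langle w_r^{(0)},\nu_\perp\rangle^2\le2\|\nu_\perp\|^2$.
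5. For every $r$ and $t\le T_1$, the averages of $\Psi_t^{ri}$ and of $\mathbf 1\{(g_{ri},\tilde g_{ri})\in\mathcal E_t\}$ over either class are within $\delta$ of their expectations.
6. For $i\ne j$, $\ \operatorname{avg}_r(\Psi^{ri}_{T_1})^2=N_{T_1}+O(\delta)$ and $\operatorname{avg}_r\Psi_{T_1}^{ri}\Psi_{T_1}^{rj}=v_{T_1}^2+O(\delta)$.
7. The fraction of irregular pairs is $O(\delta)$ for each fixed $i$, and also within each class for each fixed $r$.

*Proof.* Items 1–3 follow from binomial and Gaussian tail bounds and the singular value bound. The latter also gives $\|o_i-\xi_i\|\lesssim\sqrt{n/d}$.

Given the data, items 4–7 concern polynomially many averages. Each has at least $\min\{m,n/3\}$ independent terms of bounded sub-exponential norm. By Bernstein's inequality, each deviates from its mean by more than $\delta$ with probability at most $2\exp(-c\ell^{D/2})$. A union bound finishes the proof. ∎

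### B.3 Bounds valid for every encoder

**Lemma B.3.** Let $\Pi_W$ be the orthogonal projection onto the row space of $W$. Then
$$\mathrm{Err}(W,\nu)\ge\tfrac12\Phi(-\|\Pi_W\nu\|/\sigma_\xi).$$
If $W\nu\ne0$, then $\mathrm{Err}(W,\nu)\le1/4$.

*Proof.* Given a head, set $\varphi(z)=\sum_rc_r\sigma(\langle w_r,z\rangle)$ and $\mathbf v=W^\top\mathbf c$. Then $\varphi(z)-\varphi(-z)=\langle\mathbf v,z\rangle$.

For a given $\zeta$, both labels are classified correctly only if $\varphi(\zeta)$ lies in the interval $I=(-c_{\rm b}-\varphi(\nu),\,-c_{\rm b}-\varphi(-\nu))$. So the error is at least $\frac12\mathbb P(\varphi(\zeta)\notin I)$.

If $\langle\mathbf v,\nu\rangle\le0$, then $I$ is empty. Otherwise $I$ has length $\langle\mathbf v,\nu\rangle$, and on the event $|\langle\mathbf v,\zeta\rangle|\ge\langle\mathbf v,\nu\rangle$ at least one of $\varphi(\pm\zeta)$ lies outside $I$. By the symmetry of $\zeta$,
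$$\mathbb P(\varphi(\zeta)\notin I)\ge\Phi\Big(-\frac{\langle\mathbf v,\nu\rangle}{\sigma_\xi\|\mathbf v\|}\Big)\ge\Phi(-\|\Pi_W\nu\|/\sigma_\xi).$$

For the upper bound, take a neuron with $\langle w_r,\nu\rangle\ne0$ and threshold its output at $|\langle w_r,\nu\rangle|/2$. One label is always classified correctly. The other is classified correctly whenever $\langle w_r,\zeta\rangle\le0$. ∎

## C Proof of Theorems 4.2 and 4.3

We work on the event of Lemma B.2. Every estimate for one modality holds for the other by symmetry. Define
$$A_r=a_r(0)+\gamma_r,\qquad U_{ri}=g_{ri}+\rho_{ri},$$
$$Y_r=\max\{|A_r|,|\tilde A_r|\}+\delta,\qquad Z_{ri}=\max\{U_{ri},\tilde U_{ri},0\}+\delta.$$
Let
$$\Lambda_i(t)=\kappa\sum_{T_2\le s<t}\big(p_i(s)+\tilde p_i(s)\big),$$
and let $\bar\Lambda_y$ be its average over class $y$.

Call $t\le n^K/\kappa$ *admissible* if $(1+\lambda)\max_i\Lambda_i(t)\le B+1$. The admissible times form an initial interval containing $[0,T_2]$. Lemma C.5 will show that every $t\le n^K/\kappa$ is admissible.

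Call neuron $r$ *locked* if $yA_r>\delta$ and $y\tilde A_r>\delta$ for some sign $y$.

**Lemma C.1.** Let $t$ be admissible and $t'=\min\{t,T_2\}$. At time $t$:

1. $Z_{ri}\le Z_{ri}(0)(1+\kappa)^{t'}e^{\Lambda_i}$ and $Y_r\le2Y_r(0)(1+\kappa\lambda/2)^{t'}e^{\lambda\max_i\Lambda_i}$.
2. $|\rho_{ri}|\le\ell^2/\omega$ and $|\gamma_r|\le\sqrt n\,\ell^2/\omega$.
3. $|a_r-A_r|$, $|u_{ri}-U_{ri}|$ and $|\hat u_{ri}-\tilde U_{ri}|$ are at most $\delta$. Also $|\langle w_r-w_r^{(0)},\nu_\perp\rangle|\le\delta\|\nu_\perp\|$.
4. A locked neuron stays locked, with $|A_r|$ and $|\tilde A_r|$ nondecreasing. Moreover, $S_y^-\lesssim\omega^2\ell$.

*Proof.* We prove items 1–3 by induction, assuming item 3 at earlier times. Equations (2) and (3) give
$$Z_{ri}^+\le(1+\kappa\max\{p_i,\tilde p_i\})Z_{ri},\qquad Y_r^+\le(1+\kappa\lambda\max\{P_r,\tilde P_r\})Y_r.$$
Before $T_2$, use $P_r\le\frac12+O(\sqrt{\ell/n})$ and (6). After $T_2$, use $P_r\le\frac1n\sum_ip_i$. This proves item 1.

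The variable $U_{ri}$ can decrease only when $U_{ri}>-\delta$, and then by at most $\kappa\max_jZ_{rj}$. Hence $|\rho_{ri}|\lesssim e^B\sqrt\ell\,Q_\xi$. Also $|\gamma_r|\lesssim e^B\sqrt\ell\,G$. With (7), this gives item 2.

Inserting item 2 and Lemma B.2 into Lemma 5.1 bounds the errors in item 3 by
$$O\Big(\frac{n\ell^{5/2}}{\omega\sqrt d}+\ell^{1/2-D}\Big)\le\delta,$$
with an additional factor $\|\nu_\perp\|$ for the last one.

The first claim in item 4 follows from (2) and item 3. For an unlocked neuron, let $M=\max\{|A_r|,|\tilde A_r|,1\}$.

- If $|A_r|\le\delta$, then $|A_r^+|\le\delta+(M+\delta)/2\le M$.
- If $yA_r>\delta$, then $y\tilde a_r\le2\delta$, so $-M\le yA_r^+\le M+2\delta\kappa\lambda P_r$.

Summing over time shows that $M\lesssim\sqrt\ell+\delta(\ell+B)\lesssim\sqrt\ell$ while the neuron is unlocked. Only unlocked neurons contribute to $S_y^-$, and $\lambda\le n$. ∎

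### C.1 First Stage

For $t\le T_2$, Lemma C.1 gives
$$S_y\le\frac{\lambda\omega^2}n\operatorname{avg}_rY_r^2\lesssim c_0^2\ell .$$
We choose $c_0$ small enough that $S_y\le\ell/4$. For $t\le\min\{T_1,T_2\}$, the same lemma gives $H_i,H_{ij}\lesssim\ell\delta^2=o(\delta)$. At these times $q_{ij}=(1+O(\delta))/|\mathcal J_i|$, and
$$F_i\le\ell/2,\qquad p_i,\tilde p_i\ge1-3n^{-1/2}.\tag{8}$$
The second bound follows from the first because $1-p_i\le e^{F_i}/|\mathcal J_i|$.

#### C.1.1 Dynamics of Noise Memorization

In this subsection assume $T_1\le T_2$. Put $x_{ri}(t)=(1+\kappa)^{-t}U_{ri}(t)$.

**Lemma C.2.** For every regular pair, $|\sigma(x_{ri}(T_1))-\Psi_{T_1}^{ri}|\le\sqrt\delta$.

*Proof.* Fix $r$ and suppress it. Let $\delta_t=(1-b)^t\delta$. For $t\le T_1$, we can write (3) as
$$x_i^+=(1-b)x_i+b\chi_i\big(\sigma(\tilde x_i)-v_t+f_i(t)\big),\tag{9}$$
where $\chi_i=\mathbf 1\{u_i>0\}$. This indicator is $1$ if $x_i>\delta_t$ and $0$ if $x_i<-\delta_t$. Since $\sigma(x_j),\sigma(\tilde x_j)\lesssim\sqrt\ell$, the estimates on $p_i$ and $q_{ij}$ give
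$$f_i(t)=v_t-\frac1{|\mathcal J_i|}\sum_{j\in\mathcal J_i}\sigma(\tilde x_j(t))+O(\delta\sqrt\ell).\tag{10}$$
Define
$$\varepsilon_t=\delta\ell s_t^k,\qquad E_t=\delta+4b\sum_{s<t}\varepsilon_s\le\delta+\frac{4s_t\varepsilon_t}{k+1}.$$
Take $D\ge8(k+5)$. As $s_t\lesssim\ell$, both $\varepsilon_t$ and $E_t$ are at most $\min\{\sqrt\delta,\underline v_t/4\}$.

We prove by induction that $|f_i(t)|,|\tilde f_i(t)|\le\varepsilon_t$ for all $i$. Assume this before time $t$. In Steps 1 and 2, fix a regular sample and use subscripts for time.

*Step 1: an activation can switch off only when its partner is small.* We claim that for $s\le t$,
$$g>\delta\ \text{ and }\ x_s\le\delta_s\quad\Longrightarrow\quad\sigma(\tilde x_s)\le v_s+3\varepsilon_s.\tag{11}$$
This is vacuous at $s=0$. Suppose $x_{s+1}\le\delta_{s+1}$.

- If $x_s\le\delta_s$, then (11) applies at time $s$, and $\sigma(x_s)\le\varepsilon_s$.
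- If $x_s>\delta_s$, then $\chi=1$ and $x_{s+1}<(1-b)x_s$. So (9) gives $\sigma(\tilde x_s)\le v_s+\varepsilon_s$ and $x_s\le\delta+\kappa(v_s+\varepsilon_s)$.

In both cases, $\sigma(\tilde x_s)\le v_s+3\varepsilon_s$ and $\sigma(x_s)\le v_s+2\varepsilon_s$. The equation for $\tilde x$ and Lemma B.1(1) yield
$$\sigma(\tilde x_{s+1})\le(1-b)(v_s+3\varepsilon_s)+3b\varepsilon_s\le v_{s+1}+3\varepsilon_{s+1}.$$

*Step 2: comparison with the recursion.* We claim that for $s\le t$,
$$|\sigma(x_s)-\Psi_s|\le E_s,\qquad|\sigma(\tilde x_s)-\tilde\Psi_s|\le E_s.\tag{12}$$
If $g<-\delta$, then $U$ never moves and $\sigma(x_s)=\Psi_s=0$. So consider a coordinate with $g>\delta$. We induct on $s$ for both coordinates together.

For the upper bound, if $\chi=0$ then $x_{s+1}\le\delta$. If $\chi=1$, comparing (9) with (4) gives $x_{s+1}\le\Psi_{s+1}+E_s+b\varepsilon_s$.

For the lower bound, let $z_s=\max\{x_s,\delta_s\}$. Then
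$$z_{s+1}\ge(1-b)z_s+b\big(\sigma(\tilde x_s)-v_s-3\varepsilon_s\big).$$
This follows from (9) when $x_s>\delta_s$. Otherwise it follows from (11) and $z_{s+1}\ge\delta_{s+1}=(1-b)z_s$. Since $z_{s+1}\ge0$ and $\sigma(\tilde x_s)\ge\tilde z_s-\varepsilon_s$, comparison with (4) gives $z_s\ge\Psi_s-(E_s-\delta)$ inductively. Finally $\sigma(x_s)\ge z_s-\delta$, which proves (12).

*Step 3: few samples carry the error.* Take a regular sample whose initial pair is outside $\mathcal E_t$. At time $t^-$, Lemma B.1(2) and (12) give
$$\max\{\Psi,\tilde\Psi\}\le\underline v_t/4,\qquad M:=\max\{\sigma(x),\sigma(\tilde x)\}\le\underline v_t/2.$$
In each of the next $\lceil1/b\rceil$ steps, (9) gives $M^+\le\max\{\delta,\,M-b\underline v_t/2\}$. By (4), $\max\{\Psi,\tilde\Psi\}$ falls by at least $b\underline v_t$ per step until it vanishes. So at time $t$ we have $M\le\delta$ and $\Psi_t=\tilde\Psi_t=0$.

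The other regular samples form an $O(1/s_t)$ fraction of each class, and they satisfy (12). Irregular samples contribute $O(\delta\sqrt\ell)$ to a class average. Therefore (10) and Lemma B.2(5) give
$$|f_i(t)|\lesssim\delta\sqrt\ell+\frac{E_t}{s_t}\lesssim\delta\sqrt\ell+\frac{\varepsilon_t}{k+1}.$$
For a sufficiently large constant $k$, this implies $|f_i(t)|\le\varepsilon_t$. The induction is complete, and (12) at $T_1$ proves the lemma. ∎

Let $N=N_{T_1}\asymp1/(\ell\log\ell)$. For $t\ge T_1$, define scalars by
$$\alpha_i(T_1)=\tilde\alpha_i(T_1)=(1+\kappa)^{T_1},\qquad\alpha_i^+=\alpha_i+\kappa p_i\tilde\alpha_i,\qquad\tilde\alpha_i^+=\tilde\alpha_i+\kappa\tilde p_i\alpha_i.$$
Set $H_*=\omega^2(1+\kappa)^{2T_2}N$. Then $H_*\lesssim\ell$, and $H_*\asymp\ell$ if $T_2=T_\xi$.

**Lemma C.3.** The bounds (8) hold for all $t\le T_2$. At every admissible $t\ge T_2$,
$$H_i=\omega^2N\alpha_i\tilde\alpha_i\Big(1+O_B\Big(\frac{\log\ell}\ell\Big)\Big),\qquad H_{ij}\lesssim_B\frac{H_*}\ell,\tag{13}$$
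$$\tfrac12H_*(1+\Lambda_i)\le H_i\le2H_*e^{2\Lambda_i}.\tag{14}$$

*Proof.* Using the values at $T_1$, define
$$\overline z_{ri}=\max\{x_{ri},\tilde x_{ri},0\}+\delta,\qquad\underline z_{ri}=\sigma(\min\{x_{ri},\tilde x_{ri}\}-\delta).$$
For regular pairs, both equal $\Psi_{T_1}^{ri}+O(\sqrt\delta)$, by Lemmas C.2 and B.1(2). For all pairs, both are $O(\sqrt\ell)$. Since $\ell\sqrt\delta\le\ell^{-4}$ and $v_{T_1}^2\asymp N/\ell$, Lemma B.2(6,7) gives
$$\operatorname{avg}_r\overline z_{ri}^2,\ \operatorname{avg}_r\underline z_{ri}^2=N(1+O(1/\ell)),\qquad\operatorname{avg}_r\overline z_{ri}\overline z_{rj}\lesssim N/\ell\quad(i\ne j).\tag{15}$$

*Upper bounds.* Drop the negative term in (3). Induction gives $\sigma(U_{ri})+\delta\le\alpha_i\overline z_{ri}$ and $\sigma(\tilde U_{ri})+\delta\le\tilde\alpha_i\overline z_{ri}$. Hence
$$H_i\le\omega^2N\alpha_i\tilde\alpha_i(1+O(1/\ell)),\qquad H_{ij}\lesssim\omega^2N\alpha_i\tilde\alpha_j/\ell.$$
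For $t\le T_2$ we have $\alpha_i,\tilde\alpha_i\le c_0Q_\xi$, so $H_i\lesssim c_0^2\ell$. Taking $c_0$ small gives $H_i\le\ell/4$, which proves (8) up to $T_2$.

By (8) and (6), $\alpha_i,\tilde\alpha_i=(1-o(1))(1+\kappa)^t$ on $[T_1,T_2]$. For $t\ge T_2$, the recursion then gives
$$\alpha_i,\tilde\alpha_i\le(1+\kappa)^{T_2}e^{\Lambda_i},\qquad\alpha_i\tilde\alpha_i\ge(1-o(1))(1+\kappa)^{2T_2}(1+\Lambda_i).\tag{16}$$
The scalars are nondecreasing, so at any admissible time any two of them have ratio $O_B(1)$. The bound on $H_{ij}$ in (13) also follows.

*Lower bound.* Define the accumulated effect of negative pairs by $V_{ri}(T_1)=0$ and
$$V_{ri}^+=V_{ri}+\kappa\sum_{j\in\mathcal J_i}\Big(p_iq_{ij}\frac{\tilde\alpha_j}{\alpha_i}+\tilde p_i\tilde q_{ij}\frac{\alpha_j}{\tilde\alpha_i}\Big)\overline z_{rj}.$$
We claim that, as long as $V_{ri}<\underline z_{ri}$,
$$U_{ri}-\delta\ge\alpha_i(\underline z_{ri}-V_{ri}),\qquad\tilde U_{ri}-\delta\ge\tilde\alpha_i(\underline z_{ri}-V_{ri}).$$
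This holds at $T_1$. Whenever it holds, both activations are on, and (3) gives
$$U_{ri}^+-\delta\ge\alpha_i^+(\underline z_{ri}-V_{ri})-\kappa p_i\sum_jq_{ij}\tilde\alpha_j\overline z_{rj}\ge\alpha_i^+(\underline z_{ri}-V_{ri}^+).$$
This proves the claim. Using $\sigma(z-V)^2\ge z^2-2zV$ for $z,V\ge0$, we obtain
$$H_i\ge\omega^2\alpha_i\tilde\alpha_i\operatorname{avg}_r\big(\underline z_{ri}^2-2\overline z_{ri}V_{ri}\big).$$
The weights in the definition of $V_{ri}$ do not depend on $r$. So (15) and (6) give
$$\operatorname{avg}_r\overline z_{ri}V_{ri}\lesssim_B\frac N\ell\big(\kappa(T_2-T_1)+\Lambda_i\big)\lesssim_B\frac{N\log\ell}\ell.$$
This proves (13). Combining it with (16) gives (14). ∎

#### C.1.2 Dynamics of Signal Learning

We now drop the assumption $T_1\le T_2$. In either case, (8) holds for all $t\le T_2$.

**Lemma C.4.** At every admissible $t\ge T_2$, with constants independent of $B$,
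$$ya_r\gtrsim G\quad(r\in\mathcal U_y),\qquad S_y\gtrsim\frac{\lambda\omega^2G^2}n\,(1+\lambda\bar\Lambda_y).$$

*Proof.* A neuron $r\in\mathcal U_y$ is locked from the start. Hence $P_r=\frac1n\sum_{i:y_i=y}p_i$. The variables $X=yA_r-\delta$ and $\tilde X=y\tilde A_r-\delta$ start above $1/2$ and satisfy
$$X^+\ge X+\kappa\lambda P_r\tilde X,\qquad\tilde X^+\ge\tilde X+\kappa\lambda\tilde P_rX.$$
Up to $T_2$, (8) gives $P_r,\tilde P_r\ge\frac12-O(\sqrt{\ell/n})$. By (6) and (7), $X(T_2),\tilde X(T_2)\gtrsim G$.

Summing the increments after $T_2$ gives $X\gtrsim G(1+\kappa\lambda\sum_{T_2\le s<t}P_r(s))$, and likewise for $\tilde X$. Thus $X\tilde X\gtrsim G^2(1+\lambda\bar\Lambda_y)$. The lemma follows because $ya_r\ge X$, $y\tilde a_r\ge\tilde X$ and $|\mathcal U_y|\gtrsim m$. ∎

### C.2 Second Stage

If $T_2<T_1$, Lemma C.1 gives
$$H_i,H_{ij}\lesssim_B\ell\delta^2=o(1)\tag{17}$$
at all admissible times. Combining (13), (17) and Lemma C.1(4), we have $0\le F_{ij}\le O_B(1)$ at every admissible $t\ge T_2$. Consequently
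$$p_i,\ \tilde p_i\asymp_B\min\{1,\,ne^{-F_i}\}.\tag{18}$$

**Lemma C.5.** For a sufficiently large constant $B$, we have $(1+\lambda)\Lambda_i(t)\le B$ for all $i$ and all $t\le n^K/\kappa$.

*Proof.* One step increases $(1+\lambda)\Lambda_i$ by at most $1$. It therefore suffices to bound $(1+\lambda)\Lambda_i(t)$, at every admissible $t$, by a constant independent of $B$.

*Case 1: $T_2=T_\xi$.* Here $\lambda\lesssim1$, and (14) gives $F_i\ge c\ell(1+\Lambda_i)$ with $c$ independent of $B$. Once $\Lambda_i\ge(K+4)/c$, (18) gives $p_i,\tilde p_i\le n^{-K-2}$. All later increments then sum to $o(1)$, which proves the bound.

*Case 2: $T_2=T_\mu<T_\xi$.* Here $\lambda>2$ and $G\asymp Q_\mu$. Lemma C.4 gives $S_y\ge c\ell(1+\lambda\bar\Lambda_y)$. The argument of Case 1, together with $\lambda\le n$, gives
$$\lambda\bar\Lambda_y(t)\le B_1,$$
with $B_1$ independent of $B$. It remains to pass from class averages to individual samples.

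Suppose first that $T_2<T_1$. Samples of one class share their signal logits and their negative set. By (17), their values of $p_i+\tilde p_i$ differ by a factor of at most $2$. So $\Lambda_i\le2\bar\Lambda_{y_i}$, which suffices.

Suppose now that $T_2\ge T_1$, so that $\lambda\lesssim1$. Fix $i$, and choose $j$ in the same class with $\Lambda_j(t)\le B_1$. By (14), $H_j(s)\le2e^{2B_1}H_*$ for all $s\in[T_2,t]$.

At any such time with $\Lambda_i(s)\ge6e^{2B_1}$, we have $H_i(s)\ge H_j(s)+H_*$. All negative noise logits are $o(H_*)$ by (13). Hence $p_i(s)\le p_j(s)$ and $\tilde p_i(s)\le\tilde p_j(s)$. It follows that
$$\Lambda_i(t)\le6e^{2B_1}+1+\Lambda_j(t)\le6e^{2B_1}+1+B_1.\qquad∎$$

From here on $B$ is fixed, and every $t\le n^K/\kappa$ is admissible. By (6), the times in the theorems satisfy $t\ge2T_2$ when $C$ is large.

**Proof of conclusion 2.** Lemma C.1 and (7) give $|a_r|\le Y_r\lesssim Y_r(0)G$, and $\operatorname{avg}_rY_r(0)^2\lesssim1$. Lemma C.4 gives $|a_r|\gtrsim G$ for a constant fraction of the neurons. Hence
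$$\operatorname{avg}_ra_r^2\asymp G^2.\tag{19}$$
Undoing the normalization multiplies the weights by $\sigma_0$. ∎

**Proof of conclusion 1.** We first show that
$$F_i(t)\ge F_i(s)-O(\log\ell)\qquad\text{for }T_2\le s\le t.\tag{20}$$
If $T_2<T_1$, then $H_i=o(1)$. Otherwise, (13) and (16) show that $H_i$ is within $O(\log\ell)$ of the nondecreasing sequence $\omega^2N\alpha_i\tilde\alpha_i$.

For the signal part, $\sigma(yA_r-\delta)\sigma(y\tilde A_r-\delta)$ is nondecreasing by Lemma C.1(4). It differs from $\sigma(ya_r)\sigma(y\tilde a_r)$ by at most $4\delta Y_r$. Since $1\le G\le Q_\mu$, the logit $S_y$ is within
$$O(\delta\lambda\omega^2G/n)\le O(\delta\ell)=o(1)$$
of a nondecreasing sequence. This proves (20).

By (18) and (20), $p_i(t)\le\ell^{O(1)}p_i(s)$ for $T_2\le s\le t$. Summing over $s$ and using Lemma C.5 gives
$$\kappa(1+\lambda)(t-T_2)\,p_i(t)\le\ell^{O(1)}.$$
Each loss term of sample $i$ is at most $\log(1+O(ne^{-F_i}))\lesssim\ell\,p_i$. Since $t-T_2\ge t/2$, conclusion 1 follows. ∎

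### C.3 Downstream Task Performance

**Proof of conclusion 3.** The error does not change when $W$ is multiplied by a positive scalar, so we keep the normalized weights. Lemma C.1(2) and Assumption 4.1(1) give
$$\|W^{(t)}-W^{(0)}\|_F^2\lesssim mn\ell^4\omega^{-2}=o(d).$$
Thus all singular values and all row norms of $W=W^{(t)}$ are $(1+o(1))\sqrt d$.

Replacing $\nu$ by $-\nu$ does not change the error, so we may assume from the outset that $\langle\nu,\mathbf e\rangle\ge0$. Let $\Gamma=G\langle\nu,\mathbf e\rangle+\|\nu_\perp\|$. Since $G\ge1$, we have $R\asymp\sqrt m\,\Gamma/(\sigma_\xi\sqrt d)$.

*Lower bound.* By (19), Lemma C.1(3) and Lemma B.2(4), $\|W\nu\|\lesssim\sqrt m\,\Gamma$. Hence $\|\Pi_W\nu\|\lesssim\|W\nu\|/\sqrt d\lesssim\sigma_\xi R$. Lemma B.3 gives $\mathrm{Err}\ge\frac12\Phi(-CR)$.

*Upper bound.* For $r\in\mathcal U_y$, Lemmas C.4 and C.1(3) give $y\langle w_r,\nu\rangle\gtrsim\Gamma>0$. In particular, $\mathrm{Err}\le1/4$ by Lemma B.3.

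Now use the head with zero bias and
$$c_r=\frac{y}{|\mathcal U_y|\,\|w_r\|}\quad(r\in\mathcal U_y,\ y=\pm1),\qquad c_r=0\quad\text{otherwise}.$$
Its output is $\varphi(y\nu)+\varphi(\zeta)$, where $\varphi(z)=\sum_rc_r\sigma(\langle w_r,z\rangle)$. This function has three properties.

- $\mathbb E\varphi(\zeta)=0$, because $\mathbb E\sigma(\langle w_r,\zeta\rangle)=\sigma_\xi\|w_r\|/\sqrt{2\pi}$.
- $y\varphi(y\nu)\gtrsim\Gamma/\sqrt d$, because the neurons in $\mathcal U_{-y}$ are inactive on $y\nu$.
- Its Lipschitz constant is at most $\|\mathbf c\|\|W\|\lesssim1/\sqrt m$.

Gaussian concentration bounds the error by $\exp(-c'm\Gamma^2/(\sigma_\xi^2d))\le e^{-cR^2}$. This completes the proof of Theorems 4.2 and 4.3. ∎

## D Proof of the Corollaries

For bounded $\lambda$ and $\kappa\le1/\ell$, we have $\beta=\lambda/2+O(1/\ell)$. With $\omega=n^{-a}$, this gives
$$G(\lambda)\asymp\min\Big\{\big(n^a\ell\sqrt{\log\ell}\big)^{\lambda/2},\ n^{a+1/2}\sqrt{\ell/\lambda}\Big\}.\tag{21}$$

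**Corollary 4.4.** Let $\lambda_*=2+1/a$. For constant $\lambda<\lambda_*$, (21) gives $G=n^{a\lambda/2+o(1)}$. For constant $\lambda\ge\lambda_*$, it gives $G\asymp n^{a\lambda_*/2}\sqrt{\ell/\lambda}$. So $G(\lambda_{\rm m})/G(\lambda_{\rm s})$ diverges if $C_\mu>1$ and $\lambda_{\rm s}<\lambda_*$, and it is bounded otherwise.

If the ratio diverges, take
$$\nu=\sigma_\xi\sqrt{\frac{d}{m\,G(\lambda_{\rm m})G(\lambda_{\rm s})}}\ \mathbf e.$$
Then $R(\lambda_{\rm m},\nu)\to\infty$ and $R(\lambda_{\rm s},\nu)\to0$, so multi-modal learning wins.

If the ratio is bounded, then $R(\lambda_{\rm m},\nu)=O(R(\lambda_{\rm s},\nu))$ for every $\nu$. Vanishing multi-modal error then forces vanishing single-modal error. Exchanging the two schemes proves the second statement. ∎

**Corollary 4.5.** For $\nu=\mu$ we have $R^2\asymp m\,\mathrm{SNR}^2G^2\asymp n^{-s}G^2$. By (21) and $s<2a+1$, this diverges if $a\lambda\ge s$. It tends to zero if $\limsup a\lambda<s$. ∎
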